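# A SHORT PROOF OF THE POSTERIOR COVARIANCE FORMULA FOR THE SMOOTHING SPLINE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wahba's Bayesian confidence intervals rest on the following theorem. Under the partially improper integrated Wiener prior, with independent $N(0,\sigma^2)$ errors, the posterior covariance of the regression function at the design points is $\sigma^2$ times the influence matrix of the smoothing spline. We derive this theorem directly from the first order condition for the spline, without solving for the spline or inverting a matrix. The same argument gives her formula for the whole covariance function. Both results are proved under the original hypotheses. We also examine her heuristic asymptotic theorem on the ratio of the optimal risk to the average posterior variance, for equally spaced data. It holds for the lower limit of the ratio but is false as stated, and we determine exactly when its conclusion holds.

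Key words: Smoothing spline, influence matrix, diffuse prior, posterior covariance

## 1. INTRODUCTION

Suppose that we observe

$$Y_i=g(t_i)+\varepsilon_i,\qquad t_i\in[0,1],\quad i=1,\dots,n, \tag{1.1}$$

with independent $N(0,\sigma^2)$ errors, $\sigma>0$. Fix $m\ge1$, and assume that at least $m$ of the $t_i$ are distinct. For data $y$ and $\lambda>0$, the smoothing spline $g_{n,\lambda}$ is the function $h$ in the Sobolev space $W_2^m$ which minimizes

$$\frac1n\sum_{i=1}^n(y_i-h(t_i))^2+\lambda\int_0^1(h^{(m)})^2. \tag{1.2}$$

It is unique and linear in $y$, since the quadratic part of (1.2) is the square of an equivalent norm on $W_2^m$. Its values at the $t_i$ therefore form a vector $A(\lambda)y$, and $A(\lambda)$ is called the influence matrix.

Put $\phi_j(t)=t^{j-1}/(j-1)!$ and $G(t,u)=(t-u)_+^{m-1}/(m-1)!$. In the Bayes model,

$$g(t)=\sum_{j=1}^m\theta_j\phi_j(t)+b^{1/2}Z(t),\qquad Z(t)=\int_0^1G(t,u)\,dW(u), \tag{1.3}$$

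where $b>0$, $W$ is a Wiener process, $\theta\sim N(0,\xi I)$, and $\theta,W,\varepsilon$ are independent. Posterior quantities are limits as $\xi\to\infty$.

The main theorem of Wahba (1981), her Theorem 1, identifies the posterior covariance matrix at the design points as $\sigma^2A(\lambda)$, with $\lambda=\sigma^2/(nb)$. Her Theorem 2 extends it to all of $[0,1]$. The journal version is Wahba (1983); we refer throughout to the report.

The original proof computes the posterior for finite $\xi$. It then applies an inversion identity and three matrix limits, and relies on Wahba (1978) to identify the result with the spline. The textbook treatment in Gu (2013) takes essentially the same route. Silverman (1985) reaches the matrix formula quickly by completing a square, but he starts from a finite dimensional prior defined by the roughness penalty. To pass from that calculation to (1.3), one must still identify the limiting prior precision with the penalty matrix.

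The proof given here has three steps.

1. Insert two kinds of test function in the first order condition for (1.2).
2. Read off the covariance of the estimation error with the data, and then with itself.
3. Subtract from the error a term of variance $O(1/\xi)$ which makes it independent of the data.

The steps use Taylor's formula and elementary facts about Gaussian vectors. They need no representer theorem, no formula for $A(\lambda)$, and no limit of an inverse matrix.

The underlying connection with best linear unbiased prediction is old; see Kimeldorf and Wahba (1971), Wahba (1990, Section 1.5), and Robinson (1991) with its discussion. In particular, Lemma 1 below is a form of the known fact that such predictors are limits of Bayes rules. What we offer is the short derivation. For a Hilbert space comparison of stochastic models for splines see Ansley and Kohn (1986), and for a recent general treatment with proper priors see Unser (2026).

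Section 2 contains the complete proofs of Theorems 1 and 2. Section 3 is independent of them and concerns the only other theorem in the report, the unnumbered one in its Section 4. That theorem compares the optimal risk with the average posterior variance for a fixed $g\in W_2^m$, and is supported there by a heuristic argument. It cannot be proved at full strength, because it is false. We give a counterexample and prove a corrected version.

Nychka (1990) established a relation of this kind under additional assumptions, and Sniekers and van der Vaart (2015) proved coverage results under a polished tail condition. Our counterexample borrows the device of long gaps in the coefficients, used against empirical Bayes credible sets by Szabó, van der Vaart and van Zanten (2015).

## 2. THE POSTERIOR COVARIANCE FROM THE FIRST ORDER CONDITION

Let

$$Q(s,t)=EZ(s)Z(t)=\int_0^1G(s,u)G(t,u)\,du .$$

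Write $Q_n=(Q(t_i,t_k))$ and $T=(\phi_j(t_i))$, so that $T$ is $n\times m$ of rank $m$. Let $\mathbf g$ and $\mathbf z$ be the columns of values of $g$ and $Z$ at the $t_i$. Then $\mathbf g=T\theta+b^{1/2}\mathbf z$ and $Y=\mathbf g+\varepsilon$. In this section $\lambda=\sigma^2/(nb)$ and $A=A(\lambda)$. The report's "posterior covariance of $g_{n,\lambda}$" means the posterior covariance of $g$ about that estimate, and we write it accordingly.

**Theorem 1** (Wahba). *In the model (1.1), (1.3), as $\xi\to\infty$,*

$$E(\mathbf g\mid Y=y)\to Ay,\qquad \operatorname{cov}(\mathbf g\mid Y)\to\sigma^2A. \tag{2.1}$$

This gives the intervals $g_{n,\lambda}(t_i)\pm1.96\,\sigma\sqrt{a_{ii}}$, where $a_{ii}$ is the $i$th diagonal entry of $A$. Repeated design points and $t_i=0$ are allowed, so $Q_n$ may be singular.

For the next theorem, put $\phi(t)=(\phi_1(t),\dots,\phi_m(t))'$ and $q(t)=(Q(t_1,t),\dots,Q(t_n,t))'$.

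**Theorem 2** (Wahba). *Suppose also that $0<t_1<\dots<t_n$, which makes $Q_n$ invertible. Define*

$$\Theta=T'Q_n^{-1}T,\qquad P_n=Q_n^{-1}-Q_n^{-1}T\Theta^{-1}T'Q_n^{-1},$$

$$\ell(t)=Q_n^{-1}T\Theta^{-1}\phi(t)+P_nq(t).$$

*Then for $s,t\in[0,1]$, as $\xi\to\infty$,*

$$\begin{aligned}\operatorname{cov}(g(s),g(t)\mid\mathbf g)&\to bK(s,t),\\ \operatorname{cov}(g(s),g(t)\mid Y)&\to bK(s,t)+\sigma^2\ell(s)'A\,\ell(t),\end{aligned} \tag{2.2}$$

*where*

$$\begin{aligned}K(s,t)={}&Q(s,t)+\phi(s)'\Theta^{-1}\phi(t)-q(s)'P_nq(t)\\&-q(s)'Q_n^{-1}T\Theta^{-1}\phi(t)-q(t)'Q_n^{-1}T\Theta^{-1}\phi(s).\end{aligned}$$

One lemma handles every limit in $\xi$. Inequalities between matrices refer to the positive semidefinite order.

**Lemma 1.** *Let $\eta$ and $e$ be jointly Gaussian zero mean vectors, independent of $\theta$, whose joint law does not depend on $\xi$. Suppose that $E\eta\eta'$ is nonsingular, and let $U=T\theta+\eta$. If $EUe'=TC$ for a fixed matrix $C$, then as $\xi\to\infty$,*

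$$E(e\mid U=y)\to0\ \text{ for each }y,\qquad \operatorname{cov}(e\mid U)\to Eee'.$$

**Proof.** Since $EU\theta'=\xi T$, the vector $e-C'\theta/\xi$ is uncorrelated with $U$, hence independent of it. Writing $E(e\mid U)=LU$, we get $LU=E(C'\theta/\xi\mid U)$. Therefore

$$L(E\eta\eta')L'\le\operatorname{cov}(LU)\le\operatorname{cov}(C'\theta/\xi)=C'C/\xi\to0.$$

Thus $L\to0$, and $\operatorname{cov}(e\mid U)=Eee'-\operatorname{cov}(LU)\to Eee'$. ∎

**Proof of Theorem 1.** The first order condition for (1.2) is

$$\sum_{i=1}^n h(t_i)\,[(I-A)y]_i=n\lambda\int_0^1h^{(m)}g_{n,\lambda}^{(m)}\qquad\text{for all }h\in W_2^m .$$

For $h=\phi_j$ the integral vanishes. For $h=Q(t_k,\cdot)$ we have $h^{(m)}=G(t_k,\cdot)$. By Taylor's formula the integral is then $[Ay-T\tau]_k$, where $\tau_j=g_{n,\lambda}^{(j-1)}(0)$. Since $y$ is arbitrary and $nb\lambda=\sigma^2$, these two choices give

$$(I-A)'T=0,\qquad bQ_n(I-A)-\sigma^2A=TC \tag{2.3}$$

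for some matrix $C$.

Now let

$$e=\mathbf g-A'Y=b^{1/2}(I-A)'\mathbf z-A'\varepsilon,$$

where $\theta$ has dropped out by the first identity in (2.3). The second identity says that $EYe'=TC$. Since also $e=(I-A)'Y-\varepsilon$,

$$Eee'=(I-A)'TC-E\varepsilon e'=\sigma^2A .$$

In particular $A$ is symmetric, and $\mathbf g=AY+e$. Lemma 1 with $U=Y$ gives (2.1). ∎

**Proof of Theorem 2.** Multiplying the definition of $\ell(t)$ by $T'$ and by $Q_n$ gives

$$T'\ell(t)=\phi(t),\qquad Q_n\ell(t)-q(t)=T\mu(t),$$

where $\mu(t)=\Theta^{-1}(\phi(t)-T'Q_n^{-1}q(t))$. Hence

$$d(t)=g(t)-\ell(t)'\mathbf g=b^{1/2}(Z(t)-\ell(t)'\mathbf z)$$

involves neither $\theta$ nor $\varepsilon$, and

$$EYd(t)=E\mathbf g\,d(t)=-bT\mu(t),$$

$$Ed(s)d(t)=b\{Q(s,t)-q(s)'\ell(t)+\phi(s)'\mu(t)\}=bK(s,t).$$

Lemma 1, applied to $(d(s),d(t))'$ with $U=\mathbf g$, gives the first limit in (2.2).

For the second, write

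$$g(t)=\ell(t)'AY+\{d(t)+\ell(t)'e\}.$$

The two terms in braces are uncorrelated, because $Ee\,d(t)=-b(I-A)'T\mu(t)=0$ for every $t$. Each is free of $\theta$, and the covariance of each with $Y$ lies in the column space of $T$. Lemma 1 with $U=Y$, applied to the values of the braces at $s$ and $t$, finishes the proof. ∎

## 3. ON THE OPTIMAL RISK AND THE AVERAGE POSTERIOR VARIANCE

Now let $g\in W_2^m$ be fixed, and let $t_i=i/n$ with $n>m$. The expected mean square error at the design points is

$$ER(\lambda)=\frac1n\|(I-A(\lambda))\mathbf g\|^2+\frac{\sigma^2}{n}\operatorname{Tr}A^2(\lambda),$$

extended by continuity to $\lambda\in[0,\infty]$. Let $\lambda^*=\lambda_n^*$ be any minimizer, and put

$$M_n=ER(\lambda^*),\qquad \rho_n=\frac{nM_n}{\sigma^2\operatorname{Tr}A(\lambda^*)}.$$

The theorem in Section 4 of Wahba (1981) asserts that, for every $g\in W_2^m$,

$$\rho_n\to\alpha\quad\text{for some }\alpha\in\Big[\big(1-\tfrac1{2m}\big)\big(1+\tfrac1{4m}\big),\,1\Big]. \tag{3.1}$$

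As she notes, a polynomial of degree less than $m$ has $\lambda^*=\infty$ and $\rho_n=1$. We set this case aside. Call $M_n$ *regularly varying with index $-\gamma$* if $M_N/M_n\to x^\gamma$ whenever $n,N\to\infty$ and $n/N\to x\in(0,\infty)$.

**Theorem 3.** *Let $t_i=i/n$, and let $g\in W_2^m$ not be a polynomial of degree less than $m$.*

*(i) The lower limit of $\rho_n$ satisfies*

$$\big(1-\tfrac1{2m}\big)\big(1+\tfrac1{4m}\big)\le\liminf\rho_n\le\big(1-\tfrac1{2m}\big)\big(1+\tfrac1{2m}\big).$$

*(ii) Statement (3.1) holds if and only if $M_n$ is regularly varying. If the index is $-\gamma$, then $\alpha=(1-\frac1{2m})/\gamma$.*

*(iii) For every $m\ge1$ there is such a $g$ with $\limsup\rho_n=\infty$.*

The heuristic step in the report supposes that $M_n$ is asymptotic to a constant times $n^{-2mp/(2mp+1)}$ for some $p\in[1,2]$. Part (ii) confirms the value of $\alpha$ found there under that supposition. Part (iii) shows that the unrestricted assertion fails even if $\alpha$ may depend on $n$.

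We use two standard inequalities for the singular values $s_1\ge s_2\ge\cdots$ of Hilbert–Schmidt operators $B$ and $D$.

- Weyl's inequality: if $B-D$ has rank at most $p$, then $s_{k+p}(B)\le s_k(D)$.
- Mirsky's inequality: $\sum_k(s_k(B)-s_k(D))^2\le\|B-D\|_{HS}^2$.

See Bhatia (1997) for matrices. Both extend to operators by finite rank approximation.

On $L_2[0,1]$ let $V$ be the operator with kernel $G$, that is, $m$-fold integration. Let $\Pi$ be the orthogonal projection onto the polynomials of degree less than $m$. The Hilbert–Schmidt operator $B=(I-\Pi)V$ is injective. Its singular values $s_k$ are therefore positive, and its right singular functions $v_k$ form an orthonormal basis. Expand $g^{(m)}=\sum u_kv_k$, and set

$$\delta(\lambda)=\sum_k u_k^2s_k^2\Big(\frac{\lambda}{s_k^2+\lambda}\Big)^2,\qquad c_r=\frac1\pi\int_0^\infty\frac{dx}{(1+x^{2m})^r}.$$

Integration by parts gives $c_{r+1}/c_r=1-1/(2mr)$.

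**Lemma 2.** *We have $s_k^{-1/m}=\pi k+O(1)$. For $r=1,2,3$, uniformly in $n$ and $1/n\le\lambda\le\infty$,*

$$(\operatorname{Tr}A^r(\lambda))^{1/2}=(c_r\lambda^{-1/(2m)})^{1/2}+O(1), \tag{3.2}$$

$$\|(I-A(\lambda))\mathbf g\|=(n\delta(\lambda))^{1/2}+O(1). \tag{3.3}$$

**Proof.** It suffices to treat finite $\lambda$. Let $D$ annihilate constants and multiply $\exp(2\pi ikt)$ by $(2\pi ik)^{-m}$ for $k\ne0$. Its singular values are $(2\pi\lceil k/2\rceil)^{-m}$, $k\ge1$. The range of $B-D$ consists of polynomials of degree at most $m$, so Weyl's inequality gives the estimate for $s_k$.

Put $\psi(x)=(x^2/(1+x^2))^{r/2}$. Comparing a monotone sum with an integral, we obtain, uniformly in $\lambda>0$,

$$\sum_k\psi(s_k/\sqrt\lambda)^2=\sum_k(1+\lambda s_k^{-2})^{-r}=c_r\lambda^{-1/(2m)}+O(1). \tag{3.4}$$

Identify vectors in $\mathbb R^n$ with step functions constant on the intervals $((i-1)/n,i/n]$. The Euclidean norm is then $\sqrt n$ times the $L_2$ norm. With $\bar t=\lceil nt\rceil/n$, let $V_n$ have kernel $G(\bar t,u)$, let $\Pi_n$ project onto the span of the functions $\phi_j(\bar t)$, and put $B_n=(I-\Pi_n)V_n$.

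We have $\int(G(\bar t,u)-G(t,u))^2du\le1/n$. Also $\|\Pi_n-\Pi\|=O(1/n)$, because the linearly independent functions $\phi_j$ have each moved by $O(1/n)$. Hence

$$\|B_n-B\|_{HS}=O(n^{-1/2}). \tag{3.5}$$

In (1.2) write $h$ as $Vf$ plus a polynomial of degree less than $m$, and minimize first over the polynomial. What remains is the ridge criterion $\|(I-\Pi_n)y-B_nf\|_{L_2}^2+\lambda\|f\|_{L_2}^2$, whose residual is

$$(I-A(\lambda))y=\lambda(B_nB_n^*+\lambda)^{-1}(I-\Pi_n)y. \tag{3.6}$$

It follows that $\operatorname{Tr}A^r(\lambda)=m+\sum_k\psi(s_k(B_n)/\sqrt\lambda)^2$. The function $\psi$ is Lipschitz. By Mirsky's inequality and (3.5), the sequences $\psi(s_k(B_n)/\sqrt\lambda)$ and $\psi(s_k/\sqrt\lambda)$ are within $O((n\lambda)^{-1/2})=O(1)$ of each other in $\ell_2$. With (3.4), this proves (3.2).

For $y=\mathbf g$, the right side of (3.6) is $\lambda(B_nB_n^*+\lambda)^{-1}B_ng^{(m)}$. With $B$ in place of $B_n$, its $L_2$ norm is $\delta(\lambda)^{1/2}$. Now $\lambda(BB^*+\lambda)^{-1}B$ is the upper right block of $\lambda(H-i\sqrt\lambda)^{-1}$, where

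$$H=\begin{pmatrix}0&B\\B^*&0\end{pmatrix},$$

and likewise for $B_n$. Both resolvents have norm at most $\lambda^{-1/2}$. By the resolvent identity, the two blocks differ in norm by at most $\|B_n-B\|$. So (3.5) gives (3.3). ∎

**Proof of Theorem 3.** Put $\gamma_0=2m/(2m+1)$. Since $\delta(\lambda)\le\lambda\sum u_k^2$, Lemma 2 at $\lambda=n^{-\gamma_0}$ gives

$$M_n=O(n^{-\gamma_0}). \tag{3.7}$$

Thus $\operatorname{Tr}A^2(\lambda^*)=O(n^{1/(2m+1)})$. But $\operatorname{Tr}A^2(\lambda)$ is nonincreasing, and has exact order $n^{1/(2m)}$ at $\lambda=J/n$ for each fixed $J\ge1$. Hence $n\lambda^*\to\infty$, and Lemma 2 applies at $\lambda^*$.

By (3.3) and (3.7), $\delta(\lambda^*)\to0$. As $\delta$ is positive and increasing, $\lambda^*\to0$. Consequently

$$\operatorname{Tr}A^r(\lambda^*)\sim c_r(\lambda^*)^{-1/(2m)},\qquad nM_n\to\infty .$$

Let $w_n=\sigma^2\operatorname{Tr}A^2(\lambda^*)/(nM_n)\in(0,1]$ be the fraction of the risk due to variance. Then

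$$\rho_n=\big(1-\tfrac1{2m}+o(1)\big)/w_n. \tag{3.8}$$

Suppose that $n/N\to x\in(0,\infty)$, and use $\lambda_n^*$ at sample size $N$. By Lemma 2, the root mean square bias changes by $O(n^{-1/2})=o(M_n^{1/2})$, while the variance is multiplied by $x+o(1)$. Therefore

$$M_N/M_n\le1+(x-1)w_n+o(1). \tag{3.9}$$

*Part (i).* By (3.6), $0\le A\le I$ and $\lambda\,dA/d\lambda=-A(I-A)$. For large $n$ the minimum at $\lambda^*$ is interior, so the derivative of $ER$ vanishes there. With $A=A(\lambda^*)$ this gives

$$\sigma^2\operatorname{Tr}(A^2-A^3)=\mathbf g'(I-A)A(I-A)\mathbf g\le\|(I-A)\mathbf g\|^2 .$$

The lower bound follows:

$$\rho_n\ge\frac{\operatorname{Tr}(2A^2-A^3)}{\operatorname{Tr}A}\to\frac{2c_2-c_3}{c_1}=\big(1-\tfrac1{2m}\big)\big(1+\tfrac1{4m}\big).$$

For the upper bound it is enough, by (3.8), to show that $\limsup w_n\ge\gamma_0$. Suppose instead that $w_n\le w<\gamma_0$ for all large $n$. Choose $x>1$ with $1+(x-1)w<x^{\gamma_0}$. By (3.9), the positive numbers $p_n=n^{\gamma_0}M_n$ satisfy $p_{\lfloor n/x\rfloor}\le\kappa p_n$ for some $\kappa<1$ and all large $n$. Iteration gives $p_n\to\infty$, contradicting (3.7).

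*Part (ii).* Suppose that $M_n$ is regularly varying with index $-\gamma$. By (3.9), each limit point $w$ of $w_n$ satisfies $x^\gamma\le1+(x-1)w$ for all $x>0$. The two sides agree at $x=1$, so their derivatives agree there, and $w=\gamma$. Thus $w_n\to\gamma\ge\gamma_0$. Now (3.8) and part (i) give (3.1) with the stated $\alpha$.

Conversely, (3.1) implies that $w_n$ has a limit $\gamma$. Given $n/N\to x$, pass from $n$ to $N$ in $k$ steps whose ratios tend to $x^{1/k}$. Applying (3.9) at each step gives

$$\limsup M_N/M_n\le\{1+(x^{1/k}-1)\gamma\}^k .$$

The right side tends to $x^\gamma$ as $k\to\infty$. Exchanging $n$ and $N$ gives the matching lower bound.

*Part (iii).* Let $k_j=2^{j!}$ and $g=V\big(\sum_jk_j^{-1/2}v_{k_j}\big)$. This lies in $W_2^m$, since $\sum1/k_j<\infty$. Let $j\to\infty$, and put

$$k=k_j,\qquad n=\lceil k^{2m+1.9}\rceil,\qquad S=ns_k^2/k .$$

Then $S$ has exact order $k^{0.9}$.

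Try $\lambda=k^{-1.6m}\ge1/n$. By (3.2), $\operatorname{Tr}A^2(\lambda)=O(k^{0.8})=o(S)$. In $n\delta(\lambda)$, the term with index $k$ is at most $S$. The later terms total at most $Sk\sum_{i>j}1/k_i=o(S)$. Since $k_{j-1}=k^{1/j}$, the earlier terms total

$$O(n\lambda^2k_{j-1}^{2m})=O(k^{1.9-1.2m+2m/j})=o(S).$$

Lemma 2 now gives $nM_n\le(1+o(1))S$.

It follows that $(\lambda^*)^{-1/(2m)}=O(S)=o(k)$, so $s_k^2/\lambda^*\to0$. The term with index $k$ in $n\delta(\lambda^*)$ is therefore $(1-o(1))S$. By (3.3), the squared bias accounts for all but a vanishing fraction of $M_n$. Thus $w_n\to0$ along these sample sizes, and $\rho_n\to\infty$ along them by (3.8). ∎
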